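\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Algo}{\texttt{K-GT-Minimax}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
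\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tvert}{{\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newcommand{\tn}[1]{\tvert #1\tvert}

\begin{document}

\begin{center}
{\bf\LARGE A Short Convergence Proof for Decentralized Minimax\\[.2em]
Gradient Tracking with Local Updates}

\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof that \Algo{} finds an $\varepsilon$-stationary point of a
decentralized nonconvex-strongly-concave problem in
$O(\kappa^3p^{-2}\varepsilon^{-2})$ communication rounds, with exactly the stepsizes
proposed by Li (2024). Earlier proofs balance a six-term Lyapunov function. Ours uses
one Moreau envelope, taken along the graph of the best response, and one bound on the
client drift. Li's theorem is false as printed: it allows too few local steps and gives
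too little weight to the initial error. We show this with a quadratic example and prove
the corrected theorem, whose number of rounds is sharp for these stepsizes. It needs
$O(\sigma^2/\varepsilon^2)$ local steps, regardless of the condition number and the
network.
\end{abstract}

\section{Introduction}

Suppose that $n$ clients, each of which communicates only with its neighbors in a graph,
wish to solve
\begin{equation}\label{eq:problem}
\min_{\x\in\mathbb{R}^{d_x}}\max_{\y\in\mathbb{R}^{d_y}}
f(\x,\y)\equiv\frac1n\sum_{i=1}^n f_i(\x,\y).
\end{equation}
Client $i$ can sample stochastic gradients of $f_i(\x,\y)=\E F_i(\x,\y;\xi_i)$, which is
strongly concave in $\y$ and possibly nonconvex in $\x$. The $f_i$ need not resemble one
another. The goal is a point at which the primal function
$\Phi(\x)\equiv\max_\y f(\x,\y)$ has a small gradient. The algorithm
\Algo{}~\cite{Li24} takes $K$ local descent-ascent steps between communications and
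compensates for the differences between clients by gradient tracking. This paper
simplifies its analysis.

\paragraph{Related Work.}
The tracking mechanism comes from K-GT, a method for minimization due to Liu, Lin,
Koloskova and Stich~\cite{LLKS24}. Its extension to~\eqref{eq:problem} was analyzed by
Ghiasvand, Reisizadeh, Alizadeh and Pedarsani~\cite{GRAP24}, under the name Dec-FedTrack,
and by Li~\cite{Li24}. These are the only two analyses we know, and they have the same
plan. They bound the drift, the client variance and the correction error separately for
$\x$ and $\y$, add recursions for $\Phi$ and for the distance to the best response in the
manner of~\cite{LJJ20}, and solve a system of inequalities for the weights of a six-term
Lyapunov function. In~\cite{Li24} this takes ten lemmas. The current version
of~\cite{GRAP24} differs from~\cite{Li24} in two ways that matter here: it takes $K$ of
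order $\varepsilon^{-2}$, and its Lyapunov weights carry an extra factor $KL$.

We borrow two ideas. Davis and Drusvyatskiy~\cite{DD19} used a Moreau envelope as a
Lyapunov function, bounding it at the new iterate by means of the old proximal point.
Lin, Jin and Jordan~\cite{LJJ20} applied this to $\Phi$ in nonconvex-concave problems.
Nedi\'c, Olshevsky and Shi~\cite{NOS17} analyzed gradient tracking by a small-gain
argument, which compares norms of entire sequences.

As for lower bounds, the tightness of descent-ascent rates is studied
in~\cite{MDLM22,Ha26}. Our example pairs a slow coordinate with a noisy block, as does
the construction of Ha~\cite{Ha26} for nonconvex-P{\L} games. Zhang, Wu and
Yang~\cite{ZWY26} show that every zero-respecting method needs order
$\kappa\sigma^2\varepsilon^{-4}$ stochastic gradients. Our proofs use none of the cited
results.

\paragraph{Our Contribution.}
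We rescale $\x$ so that both variables have the same stepsize, and from then on treat
them as one vector. The main new ingredient is a Moreau envelope of $\Phi$ \emph{along the
graph of the best response}. It measures primal progress and dual error together, so the
best response never has to be tracked from round to round and there are no weights to
balance. The network enters through a single drift bound, which follows from the triangle
inequality. The proof covers the stepsize ratio $\kappa^2$ stated
in~\cite[Theorem~1]{Li24}, whereas Lemma~4 of that paper requires a ratio of at least
$4\sqrt6\,\kappa^2$. It also removes the term $\kappa^2\sigma^2/(np\varepsilon^2)$ from
the number of local steps in~\cite{GRAP24}.

\paragraph{Notations.}
For vectors $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_{\op}$ is the operator norm.
If a matrix $\bU$ has one column $\bu_i$ per client, we put
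$\|\bU\|^2\equiv\frac1n\sum_i\|\bu_i\|^2$ and $\bar\bu\equiv\frac1n\sum_i\bu_i$. A vector
added to such a matrix is added to every column. We write
$\J\equiv\frac1n\mathbf{1}_n\mathbf{1}_n^\top$ for the averaging matrix and
$\y^*(\x)\equiv\arg\max_\y f(\x,\y)$ for the best response.

\section{Settings and Main Results}

We work under the four assumptions of~\cite{Li24}.

\begin{assumption}[Lower Bound]\label{a1}
$\Phi^*\equiv\inf_\x\Phi(\x)$ is finite.
\end{assumption}

\begin{assumption}[Smoothness and Strong Concavity]\label{a2}
Every $f_i$ is twice differentiable, has a gradient that is $L$-Lipschitz jointly in
$(\x,\y)$, and is $\mu$-strongly concave in $\y$. We put $\kappa\equiv L/\mu\ge1$.
\end{assumption}

\begin{assumption}[Stochastic Gradients]\label{a3}
Each query uses an independent sample, and at every point
$\E\nabla F_i(\x,\y;\xi_i)=\nabla f_i(\x,\y)$ and
$\E\|\nabla F_i(\x,\y;\xi_i)-\nabla f_i(\x,\y)\|^2\le\sigma^2$.
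\end{assumption}

\begin{assumption}[Mixing]\label{a4}
The matrix $\W=(w_{ij})$ is symmetric, nonnegative and doubly stochastic. For some
$p\in(0,1]$ and all $\bU$ we have $\|\bU\W-\bU\J\|^2\le(1-p)\|\bU-\bU\J\|^2$.
\end{assumption}

The method is Algorithm~\ref{alg}. The pseudocode of~\cite{Li24} has $\W'=\I$, while the
proofs there and the algorithm of~\cite{GRAP24} have $\W'=\W$. We treat both.

\begin{algorithm}[tb]
\caption{\Algo, with $\W'=(w'_{ij})\in\{\I,\W\}$}\label{alg}
\begin{algorithmic}[1]
\State $(\x_i^0,\y_i^0)=(\x^0,\y^0)$ and
$(\bc_i^{\x,0},\bc_i^{\y,0})=-\nabla F_i(\x^0,\y^0;\xi_i)
+\frac1n\sum_j\nabla F_j(\x^0,\y^0;\xi_j)$
\For{$t=0,\dots,T-1$, at all clients $i$ in parallel,}
\State $(\x_i^{t,0},\y_i^{t,0})=(\x_i^t,\y_i^t)$
\For{$k=0,\dots,K-1$}
\State $\x_i^{t,k+1}=\x_i^{t,k}-\eta_c^\x
\big(\nabla_\x F_i(\x_i^{t,k},\y_i^{t,k};\xi_i^{t,k})+\bc_i^{\x,t}\big)$
\State $\y_i^{t,k+1}=\y_i^{t,k}+\eta_c^\y
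\big(\nabla_\y F_i(\x_i^{t,k},\y_i^{t,k};\xi_i^{t,k})+\bc_i^{\y,t}\big)$
\EndFor
\State $\bc_i^{\x,t+1}=\bc_i^{\x,t}
+\frac1{K\eta_c^\x}\sum_j(\I-\W)_{ij}(\x_j^{t,K}-\x_j^t)$
\State $\bc_i^{\y,t+1}=\bc_i^{\y,t}
-\frac1{K\eta_c^\y}\sum_j(\I-\W)_{ij}(\y_j^{t,K}-\y_j^t)$
\State $\x_i^{t+1}=\sum_jw_{ij}\x_j^t+\eta_s^\x\sum_jw'_{ij}(\x_j^{t,K}-\x_j^t)$
\State $\y_i^{t+1}=\sum_jw_{ij}\y_j^t+\eta_s^\y\sum_jw'_{ij}(\y_j^{t,K}-\y_j^t)$
\EndFor
\State \textbf{return} $\x_{\rm out}=\bar\x^{\mathcal T}$, with $\mathcal T$ drawn
independently and uniformly from $\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

Let $\sigma_0^2$ be the variance of the initial correction $(\bc_i^{\x,0},\bc_i^{\y,0})$,
averaged over $i$. Since $\|\I-\J\|_{\op}\le1$, we have $\sigma_0\le\sigma$. We measure
the initial error by
\[
H_0\equiv\Phi(\x^0)-\Phi^*+\mu\|\y^0-\y^*(\x^0)\|^2+\frac{p^2\sigma_0^2}{\kappa^3L}.
\]

\begin{theorem}[Complexity of \Algo]\label{thm}
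Under Assumptions~\ref{a1}--\ref{a4}, fix any $v\ge1$ and $\theta\in(0,1]$, and run
Algorithm~\ref{alg} with
\begin{equation}\label{eq:steps}
\eta_c^\y=\frac{\theta p}{300\,v\kappa KL},\qquad
\eta_c^\x=\frac{\eta_c^\y}{\kappa^2},\qquad
\eta_s^\x=\eta_s^\y=vp.
\end{equation}
Then for all $K,T\ge1$,
\begin{equation}\label{eq:main}
\E\|\nabla\Phi(\x_{\rm out})\|^2\le
\frac{16000\,\kappa^3LH_0}{\theta p^2T}+\frac{\theta p^2\sigma^2}{nK}
+\frac{6\theta^2\sigma^2}{K}.
\end{equation}
In particular, $\E\|\nabla\Phi(\x_{\rm out})\|^2\le\varepsilon^2$ in each of the following
cases.
\begin{enumerate}
\item[(a)] $\theta=1$, $K\ge14\sigma^2/\varepsilon^2$ and
$T\ge32000\,\kappa^3LH_0/(p^2\varepsilon^2)$.
\item[(b)] $K$ is arbitrary,
$\theta=\min\big\{1,\frac{nK\varepsilon^2}{3p^2\sigma^2},
\frac{\sqrt K\varepsilon}{5\sigma}\big\}$ and, for an absolute constant $C$,
\[
T\ge C\left(\frac{\sigma^2}{nK\varepsilon^4}+\frac{\sigma}{p^2\sqrt K\varepsilon^3}
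+\frac1{p^2\varepsilon^2}\right)\kappa^3LH_0.
\]
\end{enumerate}
\end{theorem}

The choice $\theta=1$ gives the stepsizes of~\cite[Theorem~1]{Li24}. That theorem claims
accuracy $\varepsilon$, for some absolute $v>0$, with
\begin{equation}\label{eq:printed}
T=O\left(\frac{\sigma^2}{nK\varepsilon^4}+\frac{\sigma}{p^2\sqrt K\varepsilon^3}
+\frac{\kappa^3}{p^2\varepsilon^2}\right)L\mathscr H_0,\qquad
K=\Omega\left(\Big(1+\frac\kappa{\sqrt{np}}\Big)\frac\sigma\varepsilon\right).
\end{equation}
Here $\mathscr H_0$ is the initial value of its Lyapunov function. Up to constants,
\[
\mathscr H_0\asymp\Phi(\x^0)-\Phi^*+\frac1{KL}
\left(\frac\mu p\|\y^0-\y^*(\x^0)\|^2+\frac{p^2\sigma_0^2}{\kappa^3L}\right).
\]
Part~(a) proves this claim, using only the last of the three terms in $T$, after two
corrections: $K$ is of order $\sigma^2/\varepsilon^2$, and the factor $1/(KL)$ is deleted
from $\mathscr H_0$. The proof in~\cite{Li24} also tunes the stepsize, although the
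statement fixes it. Part~(b) covers that reading. It puts no condition on $K$, but the
factor $\kappa^3$ multiplies all three terms.

We do not prove~\eqref{eq:printed} verbatim, because the next proposition refutes it. The
proposition plays no part in the proof of Theorem~\ref{thm}.

\begin{proposition}[Sharpness]\label{prop}
There is an absolute constant $c>0$ with the following property. Take any network
satisfying Assumption~\ref{a4} and any $v>0$, $\kappa\ge\max\{2,v^{-1/2}\}$,
$\sigma\in[0,1]$, $Y\ge0$ and $\varepsilon\in(0,\frac14]$. There is a quadratic instance of
Assumptions~\ref{a1}--\ref{a3} with $\mu=1$, $L=\kappa$, $\Phi(\x^0)-\Phi^*=1$ and
$\|\y^0-\y^*(\x^0)\|=Y$ on which, for the stepsizes~\eqref{eq:steps} with any
$\theta\in(0,1]$, the bound $\E\|\nabla\Phi(\x_{\rm out})\|^2\le\varepsilon^2$ implies
\[
T\ge c\,\frac{\kappa^3LH_0}{\theta p^2\varepsilon^2}
\qquad\text{and}\qquad
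K\ge c\,\frac{\theta p^2\sigma^2}{n\varepsilon^2}.
\]
\end{proposition}

This contradicts~\eqref{eq:printed} in three ways. First, for $\theta=1$ and small
$\varepsilon$, a $K$ of order $1/\varepsilon$ fails for every $T$. Second, if
$K\ge Y^2\to\infty$, then $\mathscr H_0$ stays bounded while the necessary $T$ does not.
Third, $KT\ge c^2\kappa^3LH_0\sigma^2/(n\varepsilon^4)$ for every $\theta$, so no choice
of $\theta$ removes $\kappa^3$ from the leading term.

Thus the first two terms of~\eqref{eq:main} are sharp on every network, and the whole
bound is sharp when $n=p=1$. We do not claim that the last term is sharp in general.
Table~\ref{tab} compares the results.

\begin{table}[tb]
\centering
\begin{tabular}{lccc}
\toprule
Analysis & Rounds $T$ & Local steps $K$ & Lyapunov terms\\
\midrule
\cite{Li24} & see \eqref{eq:printed} &
$(1+\kappa/\sqrt{np})\,\sigma/\varepsilon$ (too few) & 6\\
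\cite{GRAP24} & $\kappa^3/(p^2\varepsilon^2)$ &
$(1+\kappa^2/(np))\,\sigma^2/\varepsilon^2$ & 6\\
Theorem~\ref{thm}(a) & $\kappa^3/(p^2\varepsilon^2)$ & $\sigma^2/\varepsilon^2$ & 1\\
\midrule
Necessary for $\theta=1$ & $\kappa^3/(p^2\varepsilon^2)$ &
$p^2\sigma^2/(n\varepsilon^2)$ & \\
\bottomrule
\end{tabular}
\caption{Requirements for accuracy $\varepsilon$, up to constants. The column for $T$
omits the factor $L$ and the initial error.}\label{tab}
\end{table}

\section{Proof of Main Theorem}

We first merge the two variables. Put
\[
\z\equiv(\kappa\x,\y),\qquad
\bc_i^t\equiv(\kappa^{-1}\bc_i^{\x,t},-\bc_i^{\y,t}),\qquad
G_i(\z)\equiv\big(\kappa^{-1}\nabla_\x f_i(\x,\y),-\nabla_\y f_i(\x,\y)\big),
\]
and $G\equiv\frac1n\sum_iG_i$. Let $\widetilde G_i^{t,k}$ be the sampled version of
$G_i(\z_i^{t,k})$. Because $\kappa\ge1$, each $G_i$ is $L$-Lipschitz and each sample has
conditional variance at most $\sigma^2$. With $h\equiv K\eta_c^\y$ and $b\equiv vph$, a
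local step and the stepsizes become
\begin{equation}\label{eq:local}
\z_i^{t,k+1}=\z_i^{t,k}-\frac hK\big(\widetilde G_i^{t,k}+\bc_i^t\big),\qquad
Lh\le\tau p,\quad Lb=\tau p^2,\quad\text{where }\tau\equiv\frac{\theta}{300\kappa}.
\end{equation}
We measure a random sequence of vectors or matrices by the norm
\[
\tn{\bU^t}\equiv\Big(\frac1T\sum_{t=0}^{T-1}\E\|\bU^t\|^2\Big)^{1/2},
\]
in which $t$ is a dummy index. By induction all iterates have finite second moments. The
proof involves four objects.

\begin{itemize}
\item The \emph{client drift} is the number
$D\equiv\max_{0\le k<K}\tn{\bZ^{t,k}-\bar\z^t}$, where $\bZ^{t,k}$ has columns
$\z_i^{t,k}$.
\item The \emph{correction error} $\bR^t$, as in~\cite{LLKS24}, has columns
$\bc_i^t+G_i(\bar\z^t)-G(\bar\z^t)$.
\item The \emph{oracle error} $\bN^{t,k}$, for $0\le k\le K$, has columns
$\frac1K\sum_{j<k}\big(\widetilde G_i^{t,j}-G_i(\bar\z^t)\big)$.
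\item The \emph{Lyapunov function} is
\begin{equation}\label{eq:V}
V(\z)\equiv\min_{\x'}
\Big\{\Phi(\x')-\Phi^*+\mu\big\|\z-(\kappa\x',\y^*(\x'))\big\|^2\Big\}\ \ge0.
\end{equation}
The expression in braces is continuous and coercive in $\x'$. Let $\hat\x$ be a minimizer
(the lexicographically first, for measurability), and put
$\hat\z\equiv(\kappa\hat\x,\y^*(\hat\x))$ and $\bd(\z)\equiv\z-\hat\z$.
\end{itemize}

Adding up $k$ local steps gives the identity
\begin{equation}\label{eq:sum}
\bZ^{t,k}=\bZ^t-h\Big(\frac kK\big(G(\bar\z^t)+\bR^t\big)+\bN^{t,k}\Big).
\end{equation}
The corrections sum to zero initially and their update preserves the sum, so $\bR^t\J=0$.
Split each summand of $\bN^{t,k}$ into the difference $G_i(\z_i^{t,j})-G_i(\bar\z^t)$ and
the sampling noise $\widetilde G_i^{t,j}-G_i(\z_i^{t,j})$. Let $\be^t+\bzeta^t$ be the
resulting decomposition of the column average of $\bN^{t,K}$. Averaging the model update
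over the clients gives
\begin{equation}\label{eq:avg}
\bar\z^{t+1}=\bar\z^t-b\,\bg^t,\qquad \bg^t\equiv G(\bar\z^t)+\be^t+\bzeta^t.
\end{equation}
The differences are controlled by Lipschitz continuity. The noise terms are orthogonal in
$L^2$ and have mean zero given the history before round $t$. Therefore
\begin{equation}\label{eq:errors}
\tn{\be^t}\le LD,\qquad
\tn{\bzeta^t}\le\frac\sigma{\sqrt{nK}},\qquad
\tn{\bN^{t,k}}\le LD+\frac\sigma{\sqrt K}.
\end{equation}

We need two lemmas, both proved in Appendix~\ref{app:proofs}. The first says that at $\z$
the field $G$ behaves like a strongly monotone field with a zero at $\hat\z$.

\begin{lemma}\label{lem:envelope}
For every $\z=(\kappa\x,\y)$, the vector $\bd=\bd(\z)$ satisfies
\[
\langle G(\z),\bd\rangle\ge\frac\mu3\|\bd\|^2,\qquad
\|G(\z)\|\le4L\|\bd\|,\qquad
\|\nabla\Phi(\x)\|\le4L\|\bd\|.
\]
\end{lemma}

The second contains everything we need to know about the network.

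\begin{lemma}\label{lem:drift}
With $\nu\equiv\sigma/\sqrt K+\sigma_0/\sqrt T$, we have
$\kappa LD\le\frac\theta{100}\big(\tn{G(\bar\z^t)}+6\nu\big)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
Write $\bd^t\equiv\bd(\bar\z^t)$, $A\equiv L\tn{\bd^t}$ and $B\equiv\kappa LD$. By
Lemma~\ref{lem:envelope}, $A$ is finite, $\tn{G(\bar\z^t)}\le4A$ and
$\E\|\nabla\Phi(\x_{\rm out})\|^2\le16A^2$. So it suffices to bound $A$.

The minimizer in~\eqref{eq:V} for $\bar\z^t$ is a candidate for $\bar\z^{t+1}$, so
\[
V(\bar\z^{t+1})-V(\bar\z^t)\le\mu\|\bd^t-b\bg^t\|^2-\mu\|\bd^t\|^2
=-2\mu b\langle\bd^t,\bg^t\rangle+\mu b^2\|\bg^t\|^2.
\]
Sum over $t<T$, use $V\ge0$, take expectations and multiply by $\kappa^2/(bT)$. Since
$\E\langle\bd^t,\bzeta^t\rangle=0$, Lemma~\ref{lem:envelope} and~\eqref{eq:errors} give
\[
\frac23A^2\le\frac{\kappa^2V(\z^0)}{bT}+2AB+\kappa Lb\,\tn{\bg^t}^2,\qquad
\kappa Lb\,\tn{\bg^t}^2\le\frac{\theta p^2}{100}\Big(16A^2+B^2+\frac{\sigma^2}{nK}\Big).
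\]
Using $2AB\le A^2/6+6B^2$, we obtain
\[
0.34A^2\le\frac{\kappa^2V(\z^0)}{bT}+\frac{\theta p^2\sigma^2}{100nK}+7B^2.
\]
Lemma~\ref{lem:drift} gives $B\le0.04A+0.06\theta\nu$, hence
$7B^2\le0.04A^2+0.051\theta^2\nu^2$. Substituting this and $b=\theta p^2/(300\kappa L)$
yields
\[
16A^2\le\frac{16000\,\kappa^3L\,V(\z^0)}{\theta p^2T}+\frac{\theta p^2\sigma^2}{nK}
+6\theta^2\Big(\frac{\sigma^2}K+\frac{\sigma_0^2}T\Big).
\]
The candidate $\x'=\x^0$ in~\eqref{eq:V} shows that
$V(\z^0)\le H_0-p^2\sigma_0^2/(\kappa^3L)$, and~\eqref{eq:main} follows. In case~(a), the
first term of~\eqref{eq:main} is at most $\varepsilon^2/2$, and so is the sum of the other
two. In case~(b), each term is at most $\varepsilon^2/3$.
\end{proof}

\section{Conclusion}

The convergence of \Algo{} follows from one descent inequality for the
envelope~\eqref{eq:V} and one drift bound. The argument works at the original stepsizes,
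corrects the complexity statement of~\cite{Li24}, and gives the right order for the number
of rounds at those stepsizes. The best dependence of $K$ on the network, which lies between
$p^2\sigma^2/(n\varepsilon^2)$ and $\sigma^2/\varepsilon^2$, is left open.

\appendix

\section{Deferred Auxiliary Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:envelope}}

\begin{proof}
Write $\bd=(\kappa\bu,\bw)$, where $\bu=\x-\hat\x$ and $\bw=\y-\y^*(\hat\x)$. Let $\bS$ be
the Jacobian of $\y^*$ at $\hat\x$, so that $\|\bS\|_{\op}^2\le\kappa^2-1$ by
Lemma~\ref{lem:response}. The first-order condition in~\eqref{eq:V} is
\begin{equation}\label{eq:foc}
\nabla\Phi(\hat\x)=2\mu(\kappa^2\bu+\bS^\top\bw).
\end{equation}
Hence $\|\nabla\Phi(\hat\x)\|\le2L(\kappa\|\bu\|+\|\bw\|)\le3L\|\bd\|$. Both upper bounds
follow, because $G(\hat\z)=(\kappa^{-1}\nabla\Phi(\hat\x),0)$, $G$ is $L$-Lipschitz, and
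$\nabla\Phi$ is $\kappa L$-Lipschitz.

For the lower bound, apply the mean value theorem to
$s\mapsto\langle G(\hat\z+s\bd),\bd\rangle$. With $\bH$ the Hessian of $f$ at an
intermediate point, the mixed terms cancel and
\[
\langle G(\z)-G(\hat\z),\bd\rangle=\bu^\top\bH_{\x\x}\bu-\bw^\top\bH_{\y\y}\bw
\ge\mu\big(\|\bw\|^2-\kappa\|\bu\|^2\big).
\]
By~\eqref{eq:foc} and Young's inequality,
\[
\langle G(\hat\z),\bd\rangle=2\mu\big(\kappa^2\|\bu\|^2+\langle\bS\bu,\bw\rangle\big)
\ge\mu\Big(2\kappa^2\|\bu\|^2-\frac32(\kappa^2-1)\|\bu\|^2-\frac23\|\bw\|^2\Big).
\]
The two right-hand sides add up to
$\frac\mu3\|\bd\|^2+\frac\mu6(\kappa-3)^2\|\bu\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}

\begin{proof}
Put $\gamma\equiv\tn{G(\bar\z^t)}$ and $m\equiv LD+\sigma/\sqrt K$. By~\eqref{eq:sum},
round $t$ changes the matrix of corrections by
$\frac1h(\bZ^{t,K}-\bZ^t)(\I-\W)=(\bR^t+\bN^{t,K})(\W-\I)$. The correction and model
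updates therefore read
\begin{align*}
\bR^{t+1}&=\bR^t\W+\bN^{t,K}(\W-\I)+\boldsymbol\Delta^t(\I-\J),\\
\bZ^{t+1}-\bar\z^{t+1}&=(\bZ^t-\bar\z^t)\W-b(\bR^t+\bN^{t,K})(\W'-\J),
\end{align*}
where $\boldsymbol\Delta^t$ has columns $G_i(\bar\z^{t+1})-G_i(\bar\z^t)$.
By~\eqref{eq:avg} and~\eqref{eq:errors}, $\tn{\boldsymbol\Delta^t}\le Lb(\gamma+m)$. The
columns of $\bR^0$ are $\bc_i^0-\E\bc_i^0$, so $\E\|\bR^0\|^2\le\sigma_0^2$. Also
$\bZ^0-\bar\z^0=0$, $\|\W-\I\|_{\op}\le2$ and $\|\W'-\J\|_{\op}\le1$. Applying
Lemma~\ref{lem:mixing} to each recursion gives
\[
\tn{\bR^t}\le\frac2p\Big(\frac{\sigma_0}{\sqrt T}+2m+Lb(\gamma+m)\Big),\qquad
\tn{\bZ^t-\bar\z^t}\le\frac{2b}p\big(\tn{\bR^t}+m\big).
\]
Now take norms in~\eqref{eq:sum}. Using $Lh\le\tau p$ and $Lb=\tau p^2\le1/6$, we get
\begin{align*}
LD&\le L\tn{\bZ^t-\bar\z^t}+Lh\big(\gamma+\tn{\bR^t}+m\big)
\le3\tau p\big(\tn{\bR^t}+m\big)+\tau\gamma\\
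&\le\tau\Big(\frac{6\sigma_0}{\sqrt T}+16m+2\gamma\Big)
\le16\tau LD+\tau(16\nu+2\gamma).
\end{align*}
Since $16\tau\le1/9$, it follows that $LD\le3\tau(\gamma+6\nu)$, which is the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

\begin{proof}
Give every client the function
\[
F(x_1,x_2,y;\xi)=\frac\kappa2x_1y-\frac12y^2+4\varepsilon^2x_2^2+\xi y,
\qquad\xi\sim\mathcal N(0,\sigma^2),
\]
and start at $(x_1,x_2,y)=(0,\frac1{2\varepsilon},Y)$. The Hessian has norm at most
$\kappa/2+1\le\kappa$. We have $y^*=\kappa x_1/2$ and
$\Phi=\kappa^2x_1^2/8+4\varepsilon^2x_2^2$, so the initial data are as stated and
$H_0\le2+Y^2$. Write $\eta=\eta_c^\y$. Then $h=K\eta\le1$ and
$b=vph=\theta p^2/(300\kappa^2)\le1/1200$.

The clients share one linear gradient and their corrections sum to zero. In each round,
their average therefore takes $K$ plain descent-ascent steps with noise variance
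$\sigma^2/n$, after which its displacement is multiplied by $vp$. Suppose that
$\E\|\nabla\Phi(\x_{\rm out})\|^2\le\varepsilon^2$. Below, $\gtrsim$ hides absolute
constants.

\emph{The slow coordinate.} By Bernoulli's inequality, a round multiplies $\bar x_2$ by at
least $1-8\varepsilon^2b/\kappa^2$. The derivative $\partial_2\Phi$ starts at
$4\varepsilon$, so it is at least $2\varepsilon$ while $t\le\kappa^2/(16b\varepsilon^2)$.
Hence
\begin{equation}\label{eq:slow}
T>\frac{\kappa^2}{16b\varepsilon^2}\ge\frac4b.
\end{equation}

\emph{The coupled block.} Put $u=\kappa\bar x_1$, so that $\partial_1\Phi=\kappa u/4$.
Apart from noise, a local step multiplies $(u,\bar y)^\top$ by
\[
\bP=q\I-\frac\eta2\boldsymbol\Gamma,\qquad\text{where }q=1-\frac\eta2,\quad
\boldsymbol\Gamma=\begin{pmatrix}-1&1\\-1&1\end{pmatrix},\quad\boldsymbol\Gamma^2=0.
\]
Thus $\bP^j=q^j\I-\frac{j\eta}2q^{j-1}\boldsymbol\Gamma$, and $q^j\ge1-h/2\ge1/2$ for
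$j\le K$. A round multiplies by
$\bM=\I+vp(\bP^K-\I)=\alpha\I-\beta\boldsymbol\Gamma$, where $\alpha\ge1-b/2$ and
$\beta\ge b/4$. The interval $[\frac1{2b},\frac1b]$ contains at least $\frac1{3b}$ integers
$\ell$. For each of them and each $0\le j<K$,
\begin{equation}\label{eq:entry}
\big|(\bM^\ell\bP^j)_{12}\big|\ge\ell\beta\alpha^{\ell-1}q^j\ge\frac1{32}.
\end{equation}

After $\ell$ rounds, $u$ has mean $(\bM^\ell)_{12}Y$. All the integers $\ell$ above are
less than $T$, so $T\varepsilon^2\gtrsim\kappa^2Y^2/b$. Together with~\eqref{eq:slow} and
$\kappa^2/b=300\kappa^3L/(\theta p^2)$, this proves the bound on $T$.

An averaged noise term that is followed by $j$ local steps and $\ell$ further rounds enters
$u$ with coefficient $\frac bK(\bM^\ell\bP^j)_{12}$. These terms are independent.
By~\eqref{eq:entry}, at every round $t>1/b$,
\[
\operatorname{Var}(u)\gtrsim\frac Kb\cdot\frac{b^2}{K^2}\cdot\frac{\sigma^2}n
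=\frac{b\sigma^2}{nK}.
\]
By~\eqref{eq:slow}, at least half of the rounds have $t>1/b$. Therefore
$\varepsilon^2\gtrsim\kappa^2b\sigma^2/(nK)=\theta p^2\sigma^2/(300nK)$, which is the bound
on $K$.
\end{proof}

\section{Toolbox Lemmas}

The first fact is standard with slightly larger constants~\cite{LJJ20}.

\begin{lemma}\label{lem:response}
Under Assumption~\ref{a2}, $\y^*$ is differentiable and its Jacobian $\bS$ satisfies
$\|\bS\|_{\op}^2\le\kappa^2-1$. Moreover $\nabla\Phi(\x)=\nabla_\x f(\x,\y^*(\x))$, and
$\nabla\Phi$ is $\kappa L$-Lipschitz.
\end{lemma}

\begin{proof}
Strong concavity gives
$\mu\|\y^*(\x')-\y^*(\x)\|\le\|\nabla_\y f(\x',\y^*(\x))\|\le L\|\x'-\x\|$. So the
first-order expansion of $\nabla_\y f(\x',\y^*(\x'))=0$ about $(\x,\y^*(\x))$ has remainder
$o(\|\x'-\x\|)$. Hence $\y^*$ has Jacobian $\bS=-\bH_{\y\y}^{-1}\bH_{\y\x}$, where $\bH$ is
the Hessian of $f$ at that point. The block matrix
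$[-\bS,\ \I]=\bH_{\y\y}^{-1}[\bH_{\y\x},\ \bH_{\y\y}]$ has operator norm at most $L/\mu$,
which means that $1+\|\bS\|_{\op}^2\le\kappa^2$. In particular, $\x\mapsto(\x,\y^*(\x))$ is
$\kappa$-Lipschitz. The chain rule and $\nabla_\y f(\x,\y^*(\x))=0$ give the formula for
$\nabla\Phi$, and with it the Lipschitz constant.
\end{proof}

\begin{lemma}\label{lem:mixing}
Under Assumption~\ref{a4}, if square-integrable random matrices satisfy $\bU^t\J=0$ and
$\bU^{t+1}=\bU^t\W+\bQ^t$ for $0\le t<T$, then
$\tn{\bU^t}\le\frac2p\big(\sqrt{\E\|\bU^0\|^2/T}+\tn{\bQ^t}\big)$.
\end{lemma}

\begin{proof}
Shifting the index by one and using the triangle inequality gives
\[
\tn{\bU^t}\le\sqrt{\E\|\bU^0\|^2/T}+\sqrt{1-p}\,\tn{\bU^t}+\tn{\bQ^t}.
\]
The claim follows from $1-\sqrt{1-p}\ge p/2$.
\end{proof}

\end{document}
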